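# When sampling noise removes the wide local optima of Gaussian variational inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian variational inference turns posterior approximation into a nonconvex optimization problem. Besides optima that fit a single posterior mode, this problem can have *wide* local optima that straddle several modes. We ask whether these survive as the sample size $n$ grows. We consider smooth models of fixed dimension with i.i.d. data, in which the Gaussian-smoothed score has nonsingular covariance. The probability that a fixed bounded region contains a local optimum of total variance at least $s$ is then $O(n^{-1/2+\epsilon}/s)$ for every $\epsilon>0$, whatever the shape of the population risk. If the population risk also has the strict saddle property, the local optima in such a region correspond one to one with posterior modes, with high probability. In the full-rank family they agree with the Laplace approximations at those modes. Under a further tail condition, with probability tending to one, gradient flows reach one of these optima from almost every initialization. Examples show that the exponent $1/2$ is sharp. They also show that wide optima can persist if the covariance condition is dropped, or if the Gaussian family is replaced by a double exponential one.

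## 1 Introduction

Variational inference approximates a Bayesian posterior by the member of a tractable family that is closest in Kullback–Leibler (KL) divergence. Gaussian families are a standard choice, and their global optimum has good large-sample properties (Wang and Blei, 2019). Practical algorithms are local, however, and without log-concavity their guarantees typically concern stationarity (Diao et al., 2023). To understand what they return, one needs to know the other local optima.

The available asymptotic theory describes a neighbourhood of the main posterior mode. Xu and Campbell (2021) prove that the objective becomes strongly convex there, and design an algorithm that starts in that neighbourhood and remains in it. Katsevich and Rigollet (2024) prove that the first-order conditions have a unique solution near the mode, bound its error, and note that other solutions can exist. Optima that capture only part of a fixed multimodal target have been studied as mode collapse (Soletskyi et al., 2024).

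The experiments of Xu and Campbell (2021, Section 5.1.1) display a different kind of optimum. For a fixed three-component target, stochastic variational inference often stops at a Gaussian with a large variance and a mean between two peaks. No Laplace approximation resembles this solution. Their algorithm is designed to avoid it, but their theory does not say whether it is still present when $n$ is large. Does Gaussian variational inference asymptotically have any local optima beyond those of the maximum a posteriori (MAP) problem?

The usual approach to such a question transfers the landscape of a population objective to its empirical version (Mei et al., 2018; Li et al., 2019). This requires the smallest Hessian eigenvalue to stay away from zero near critical points. At a wide local optimum that eigenvalue is always $O(1/n)$, so these theorems do not cover it. In fact the transfer fails. We give a regular model whose expected objective has a wide local optimum for all large $n$, although the actual objective has one in the same region with probability only $n^{-1/2+o(1)}$.

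In this work, we show that the small curvature is what destroys wide optima. A perturbation of order $1/n$ can remove them, whereas sampling noise has order $n^{-1/2}$. For smooth models in which the noise is nondegenerate after Gaussian smoothing, this gives a bound on the width of all local optima in a bounded region (Section 4). With conditions on the population risk and the tails, we then classify the local optima and obtain convergence of gradient flows from almost every initialization (Section 3). Section 5 shows that the rate is sharp. It also shows that the regularity conditions of Xu and Campbell do not suffice on their own, and that the Gaussian form of the family matters.

Our proof draws on three existing ideas. Differentiating an optimum along a perturbation is the linear response calculation of Giordano et al. (2018). Replacing a smooth function by Taylor polynomials on small cubes, and then using semialgebraic geometry, is the method of Yomdin (1983). The normal approximation that we need is due to Zaitsev (1987).

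## 2 Gaussian variational inference and its local optima

Let $X_1,\dots,X_n$ be the data, $\ell(\theta,\xi)=-\log p_\theta(\xi)$ the negative log likelihood for $\theta\in\mathbb R^d$, and $h$ the negative log prior density. The posterior $\Pi_n$ has density proportional to $e^{-nf_n}$, where
$$f_n(\theta)=\frac1n\Big(h(\theta)+\sum_{i=1}^n\ell(\theta,X_i)\Big).$$
We call $K(\theta)=\mathbb E\,\ell(\theta,X_1)$ the *population risk*. The Laplace approximation at a nondegenerate local minimizer $\hat\theta$ of $f_n$ is $\mathcal N(\hat\theta,(n\nabla^2f_n(\hat\theta))^{-1})$.

### 2.1 The variational objective

We parametrize $\mathcal N(\mu,\Sigma)$ by $x=(\mu,L)\in\mathbb R^D$, with $\Sigma=LL^T$. The matrix $L$ is lower triangular in the *full-rank* family and diagonal in the *mean-field* family. Results apply to both unless stated otherwise. The feasible set is $\mathcal O=\{x:L_{ii}>0\text{ for all }i\}$, and we write $\mathcal B_R=\{x:|\mu|\le R,\ \|L\|_F\le R\}$.

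Up to an additive constant, $n^{-1}\mathrm{KL}(\mathcal N(\mu,\Sigma)\,\|\,\Pi_n)$ equals
$$\Phi_n(x)=F_n(x)-\frac1n\sum_{i=1}^d\log L_{ii},\qquad F_n(x)=\mathbb E_Zf_n(\mu+LZ),\tag{1}$$
where $Z\sim\mathcal N(0,I)$. Note that $F_n$ is defined on all of $\mathbb R^D$.

### 2.2 Stable points and their width

**Definition 1.** For $\eta\ge0$, a point $x\in\mathcal O$ is *$\eta$-stable* for a function $\Psi$ if $|\nabla\Psi(x)|\le\eta$ and $\nabla^2\Psi(x)\succeq-\eta I$. It is *stable* if it is $0$-stable. Its *width* is $\operatorname{tr}\Sigma$.

Every local minimizer is stable. A stationary point that is not stable is a strict saddle, meaning that its Hessian has a negative eigenvalue.

Let $H_n(x)=\nabla^2_\mu\Phi_n(x)=\mathbb E_Z\nabla^2f_n(\mu+LZ)$. Gaussian integration by parts gives $\partial F_n/\partial L_{ij}=(H_nL)_{ij}$, and hence
$$\langle L,\nabla_L\Phi_n(x)\rangle=\operatorname{tr}(H_n\Sigma)-d/n.\tag{2}$$
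It also gives the familiar conditions at a stationary point (Opper and Archambeau, 2009):
$$(n\Sigma)^{-1}=H_n\ \text{ (full-rank)},\qquad (n\Sigma)^{-1}=\operatorname{diag}H_n\ \text{ (mean-field)}.\tag{3}$$
For the first, $L^TH_nL$ is symmetric and upper triangular with diagonal entries $1/n$. By (2), a stationary point of width at least $s$ has $\lambda_{\min}(H_n)\le d/(ns)$.

## 3 Asymptotic classification of local optima

This section states the consequences of our analysis for optimization. The assumptions are given in Section 4.1. Informally, they require (1) a smooth model, (2) a smoothed score with nonsingular covariance, (3) a population risk whose critical points are nondegenerate minima or strict saddles, and (4) a posterior density that decreases radially far from the origin.

### 3.1 Local optima in a bounded region

**Theorem 1.** *Suppose Assumptions 1–3 hold. Let $R>0$ be such that no local minimizer of $K$ has norm $R$, and let $m$ be the number of local minimizers of $K$ in $\{|\theta|<R\}$. For every $\epsilon>0$ there is a constant $C$ such that, with probability at least $1-Cn^{-1/2+\epsilon}$, the following hold.*

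1. *The function $f_n$ has exactly $m$ local minimizers $\hat\theta_1,\dots,\hat\theta_m$ in $\{|\theta|\le R\}$.*
2. *The objective $\Phi_n$ has exactly $m$ stable points $(\mu_j,L_j)$ in $\mathcal B_R$, and its Hessian is positive definite at each.*
3. *With suitable labels, $|\mu_j-\hat\theta_j|\le C/n$ and $\|nL_jL_j^T-\hat H_j^{-1}\|\le C/n$. Here $\hat H_j$ is $\nabla^2f_n(\hat\theta_j)$ in the full-rank family, and its diagonal part in the mean-field family.*

The existence of one optimum near each mode follows from local convexity, as in Xu and Campbell (2021). The new content is that there are no others.

### 3.2 Convergence of gradient flows

**Theorem 2.** *Suppose Assumptions 1–4 hold. Then $K$ has a finite number $m\ge1$ of local minimizers. With probability tending to one, the following hold.*

1. *The three conclusions of Theorem 1 hold with $\mathbb R^d$ and $\mathcal O$ in place of the bounded regions.*
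2. *For every smooth Riemannian metric on $\mathcal O$, the gradient flow of $\Phi_n$ converges to one of the $m$ local optima from Lebesgue-almost every initial point.*

*In particular, if $m=1$ then the limit is the global optimum.*

This covers the Euclidean flow, the natural gradient flow and the Bures–Wasserstein flow of Lambert et al. (2022). When $m=1$, these flows need no special initialization, even if the posterior is far from log-concave. When $m>1$, they may still select a poor posterior mode.

## 4 Asymptotic theory of wide optima

We now bound the width of stable points. We first show that an optimum with small curvature survives only a short range of perturbations. We then show that the data rarely fall in that range.

### 4.1 Statistical model and assumptions

The dimension $d$ is fixed, and the data are i.i.d. from a distribution $P$ that need not belong to the model. We assume that the posterior is proper. Probabilities are outer probabilities where necessary.

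**Assumption 1 (Smoothness).** The functions $h$ and $\ell(\cdot,\xi)$ are infinitely differentiable. For each $k$ there are a constant $c_k$ and a function $M_k$, with $\mathbb E M_k(X_1)^q<\infty$ for all $q$, such that
$$\max_{0\le j\le k}\big(\|\nabla^jh(\theta)\|+\|\nabla^j\ell(\theta,\xi)\|\big)\le M_k(\xi)\,e^{c_k|\theta|}\qquad\text{for all }\theta,\xi.$$

Put $u(x;\xi)=\mathbb E_Z\ell(\mu+LZ,\xi)$, and define the *smoothed information*
$$J(x)=\operatorname{Cov}\big(\nabla_\mu u(x;X_1)\big).$$
At $L=0$ this is the covariance of the ordinary score.

**Assumption 2 (Smoothed information).** $J(x)\succ0$ for all $x\in\mathbb R^D$.

**Assumption 3 (Strict saddles).** At each critical point of $K$, the Hessian of $K$ is positive definite or has a negative eigenvalue.

**Assumption 4 (Confinement).** There are $a_0,R_0>0$ such that, with probability tending to one, $\theta^T\nabla f_n(\theta)\ge a_0$ for all $|\theta|\ge R_0$.

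Assumption 4 holds, for example, in a location model with a Gaussian prior and errors from a finite Gaussian mixture with common covariance. There $\theta^T\nabla\ell(\theta,\xi)\ge c|\theta|^2-C(1+|\xi|^2)$. Assumption 2 is less familiar, but it is automatic in several standard classes.

**Proposition 1.** *Under Assumption 1, Assumption 2 holds in each of the following cases. In (b) and (c), $\xi=(w,y)$ and $P(v^Tw\ne0)>0$ for every $v\ne0$.*

*(a) Location models: $\ell=\psi(\xi-\theta)$, where $e^{-\psi}$ is a density, $\nabla\psi$ has polynomial growth, and $P$ has full support.*

*(b) Linear regression: $\ell=\psi(y-w^T\theta)$, with $\psi$ as in (a) and $y$ having full support given $w$.*

*(c) Generalized linear models: $\ell=-y\,\vartheta(w^T\theta)+A(\vartheta(w^T\theta))+c(y)$, with $\vartheta'>0$ and $y$ nondegenerate given $w$.*

None of these cases requires log-concavity.

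### 4.2 Sensitivity of flat optima

Suppose a local minimizer $x(t)$ of $\Psi+tg$ has Hessian $H\succ0$. Then $\dot x=-H^{-1}\nabla g$, and by Cauchy–Schwarz,
$$-\frac{d}{dt}g(x(t))=\nabla g^TH^{-1}\nabla g\ge\frac{(e^T\nabla g)^2}{e^THe}\qquad\text{for every }e\neq0.$$
If $H$ is nearly flat in a direction in which $g$ varies, the minimizer moves quickly, so it cannot stay in a bounded set for long. The following lemma accounts for all branches of minimizers at once, and allows approximate ones.

**Lemma 1.** *For every $d$ and $k$ there is a constant $N$ with the following property. Let $Q\subset\mathbb R^D$ be a cube of side at most $1$, let $p,g$ be polynomials of degree at most $k$, and put*
$$\Psi_t=p+tg-n^{-1}\textstyle\sum_i\log L_{ii}.$$
*Let $\eta>0$ and $0<\alpha\le\beta$, with $|\nabla g|\le\beta$ on $Q$. Let $T$ be the set of $t\in\mathbb R$ for which there are an $\eta$-stable point $x\in Q$ of $\Psi_t$ and a unit vector $e$ with*
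$$e^T\nabla^2\Psi_t(x)e\le\eta,\qquad|e^T\nabla g(x)|\ge\alpha.$$
*Then $T$ has Lebesgue measure at most $N\beta\eta/\alpha^2$.*

### 4.3 Curvature and width of stable points

Sampling noise supplies a perturbation parameter $t$ that is spread over a range of order $n^{-1/2}$. Lemma 1 therefore leads to a lower bound on curvature.

**Lemma 2.** *Suppose Assumption 1 holds, and let $\mathcal B\subset\mathbb R^D$ be a compact set on which $J\succ0$. For every $\epsilon>0$ there is a constant $C$ such that, for all $n$ and all $\eta\ge1/n$,*
$$\mathbb P\big(\Phi_n\text{ has an }\eta\text{-stable point }x\in\mathcal B\text{ with }\lambda_{\min}(H_n(x))\le\eta\big)\le Cn^{1/2+\epsilon}\eta.$$

Identity (2) converts curvature into width and gives our main result.

**Theorem 3.** *Under the conditions of Lemma 2, for every $\epsilon>0$ there is a constant $C$ such that, for all $n$, $s>0$ and $\eta\ge0$,*
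$$\mathbb P\big(\Phi_n\text{ has an }\eta\text{-stable point in }\mathcal B\text{ of width at least }s\big)\le Cn^{\epsilon}\Big(\frac1{s\sqrt n}+\eta\sqrt{\frac ns}\Big).$$

Taking $\eta=0$ shows that all local optima in $\mathcal B$ have width $O_P(n^{-1/2+\epsilon})$. For fixed $s$, even approximate optima are excluded with high probability, up to tolerance $n^{-1/2-2\epsilon}$. Theorem 3 makes no assumption on the critical points of $K$. It also needs $J\succ0$ only on $\mathcal B$. So in any model satisfying Assumption 1, wide optima in a bounded region can persist only near the set where $J$ is singular.

## 5 Examples

The examples below have $d=1$, a standard normal prior, and data generated at $\theta_0=0$. Each model is identifiable, has positive Fisher information at $0$, and has $\sup_\theta|f_n''(\theta)|$ bounded by a constant with probability tending to one. Each satisfies our Assumption 1 and both assumptions of Xu and Campbell (2021). Throughout, $a(\theta)=\theta^2e^{-4\theta^2}$.

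Symmetry is one source of wide optima. Margossian and Saul (2025) use even symmetry to locate a stationary variational mean. For Gaussians, (3) gives local minimality as well.

**Lemma 3.** *Let $\Phi$ be the full-rank objective (1) built from a smooth even function whose derivatives grow at most exponentially. If $L^\star$ is a local minimizer of $\Phi(0,\cdot)$, then $(0,L^\star)$ is a local minimizer of $\Phi$.*

### 5.1 A three-point model

Consider $p_\theta(\xi)\propto\exp\{\theta\xi+Aa(\theta)\xi^2\}$ for $\xi\in\{-1,0,1\}$.

**Proposition 2.** *This model satisfies Assumption 2. There are constants $A,\bar\sigma,c>0$ such that the following hold for the region $\mathcal R=\{|\mu|\le1,\ 1\le L\le\bar\sigma\}$.*

1. *For all large $n$, the expected objective $\mathbb E\Phi_n$ has a local minimizer in $\mathcal R$.*
2. *For all large $n$, $\Phi_n$ has a local minimizer in $\mathcal R$ with probability at least $cn^{-1/2}$.*
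3. *If $Z$ in (1) is given the double exponential density $\frac12e^{-|z|}$, the resulting objective has a local minimizer in $\mathcal R$ with probability tending to one.*

By Theorem 3, the probability in part 2 is $n^{-1/2+o(1)}$. Comparison with part 1 shows that the noise is responsible for removing the optimum. Xu and Campbell remark in their conclusion that their overall strategy need not depend on the Gaussian family. Part 3 shows that the global landscape does depend on it.

### 5.2 A flat population risk

Let $X\sim\mathcal N(\gamma(\theta),I_2)$ with $\gamma(\theta)=(\theta,b(\theta))$. Here $b$ is smooth and compactly supported, $b(0)=0$, and $b(\theta)=\sqrt{16-\theta^2}$ on $[1,3]$.

**Proposition 3.** *This model satisfies Assumption 2. There is $c>0$ such that, for all large $n$, with probability at least $c$ the objective $\Phi_n$ has a local minimizer in $\mathcal B_3$ of width at least $cn^{-1/2}$.*

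Thus Theorem 3 with $\eta=0$ is sharp, up to the factor $n^\epsilon$, at both $s\asymp1$ and $s\asymp n^{-1/2}$.

### 5.3 Singular smoothed information

Let $\mathrm{He}_k$ be the probabilists' Hermite polynomials, and put
$$\phi(\theta)=\sqrt{1+\theta^2}-1,\qquad b_k(\theta)=\mathrm{He}_k(\sqrt2\,\theta)\,e^{-\theta^2/2}.$$
Let $X\sim\mathcal N(\gamma(\theta),I_4)$ with $\gamma=(Aa,\ \phi,\ \kappa b_7,\ \kappa b_9)$.

**Proposition 4.** *There are $A,\kappa>0$ such that, with probability tending to one, $\Phi_n$ has a local minimizer within $o(1)$ of $(\mu,L)=(0,1)$.*

Assumption 2 therefore cannot be replaced by identifiability and the usual conditions for asymptotic normality.

## 6 Conclusion

Under our assumptions, Gaussian variational inference asymptotically adds no local optima to those of the MAP problem. The Gaussian stationarity equations force a wide optimum to be almost flat, and sampling noise removes almost flat optima.

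Several questions remain. Our constants are not explicit, and the proof needs fixed dimension. Theorem 2 concerns exact gradient flows and gives no bound on the time needed to leave a region where a wide optimum almost exists. Such a bound for stochastic gradient methods would show how much a careful initialization still saves when $n$ is large.

## A Proofs

Constants $c,C>0$ may change from line to line, but never depend on $n$, $\eta$ or $s$. Assumption 1 justifies all differentiation under expectations.

### A.1 Proof of Proposition 1

Suppose $v^TJ(x)v=0$ with $v\ne0$. Then $v^T\nabla_\mu u(x;\xi)$ is $P$-almost surely constant.

In case (a), continuity and full support imply that the convolution of $v^T\nabla\psi$ with $\mathcal N(0,\Sigma)$ is constant everywhere. The Fourier transform of a Gaussian law has no zeros, so this convolution is injective on tempered distributions. Hence $v^T\nabla\psi$ is constant, and $\psi$ is affine on every line in direction $v$. This contradicts the integrability of $e^{-\psi}$.

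In case (b), condition on $w$ with $v^Tw\ne0$, and apply the same argument to $\psi'$ and $\mathcal N(0,w^T\Sigma w)$.

In case (c), given $w$, the function $v^T\nabla_\mu u$ is affine in $y$ with slope $-v^Tw\,\mathbb E_Z\vartheta'(w^T(\mu+LZ))$. This slope is nonzero with positive probability, again a contradiction. ∎

### A.2 Proof of Lemma 1

We use two standard facts (van den Dries, 1998, Chapters 3, 6 and 7; van den Dries and Miller, 1996, Section 4).

- *Choice.* A semialgebraic subset of a product of Euclidean spaces contains the graph of a semialgebraic map defined on its projection to the first factor.
- *Uniform monotonicity.* For a semialgebraic family of maps from subsets of $\mathbb R$ to $\mathbb R^q$, there is $N_0$ with the following property. The domain of each map is a disjoint union of at most $N_0$ points and open intervals, and on each interval the map is $C^1$ with monotone coordinates.

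The derivatives of $\Psi_t$ are rational functions. So the conditions defining $T$ are jointly semialgebraic in $(t,x,e)$ and the parameters $(p,g,Q,1/n,\eta,\alpha)$. Choose a witness $x(t)$, $t\in T$, semialgebraically in $t$ and these parameters, and put $r(t)=\nabla\Psi_t(x(t))$.

Apply uniform monotonicity to $(x,r)$. The number $N_0$ depends only on $d$ and $k$. Since $x(t)\in Q$ and $|r(t)|\le\eta$,
$$\int_T|\dot x|\,dt\le N_0D,\qquad\int_T|\dot r|\,dt\le2N_0D\eta.\tag{4}$$

Fix $t$ in one of the intervals, with a corresponding unit vector $e$. Put $B=\nabla^2\Psi_t(x(t))+\eta I$, so that $B\succeq0$ and $e^TBe\le2\eta$. Differentiating the definition of $r$ gives
$$B\dot x=w,\qquad w:=\dot r+\eta\dot x-\nabla g(x(t)).$$
The Cauchy–Schwarz inequality for $B$ yields
$$(e^Tw)^2=(e^TB\dot x)^2\le(e^TBe)(\dot x^TB\dot x)\le2\eta\,|\dot x|\,|w|.$$
If $|\dot r|+\eta|\dot x|\le\alpha/2$, then $|e^Tw|\ge\alpha/2$ and $|w|\le3\beta/2$. It follows that $\eta|\dot x|\ge\alpha^2/(12\beta)$. Since $\alpha/2\ge\alpha^2/(12\beta)$, in every case
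$$|\dot r|+\eta|\dot x|\ge\frac{\alpha^2}{12\beta}.$$
Integrating over $T$ and using (4) proves the lemma with $N=36N_0D$. ∎

### A.3 Proof of Lemma 2

We use the following case of Zaitsev (1987, Theorem 1.1). Let $V_1,\dots,V_n$ be independent centred vectors in $\mathbb R^q$ with $|V_i|\le\tau$. Let $\Gamma$ be a centred Gaussian vector with the same covariance as $\sum_iV_i$. Then, for every Borel set $\mathcal A$ and $z>0$,
$$\mathbb P\Big(\sum_iV_i\in\mathcal A\Big)\le\mathbb P(\Gamma\in\mathcal A^z)+C_q\,e^{-c_qz/\tau}.\tag{5}$$
Here $\mathcal A^z$ is the $z$-neighbourhood of $\mathcal A$. The constants depend only on $q$, and in particular not on the covariance.

Since $\eta\ge1/n$, it suffices to consider large $n$. Choose an integer $k\ge2$ with $D/(k-1)\le\epsilon/2$, and set
$$\delta=n^{-1/(k-1)},\qquad\tau=n^{\epsilon/4}.$$

**Step 1: truncation.** By Assumption 1, there is a function $M\ge1$, with all moments of $M(X_1)$ finite, that bounds the derivatives of $u(\cdot;\xi)$ up to order $k+1$ within distance $\sqrt D$ of $\mathcal B$. Markov's inequality gives $\mathbb P(\max_iM(X_i)>\tau)\le C/n$.

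For the rest of the proof, condition on the complementary event. The data remain i.i.d., now with law $P(\cdot\mid M\le\tau)$, and the second moment of $M$ remains bounded. Let $J_\tau$ be the smoothed information under this law. Dominated convergence gives $J_\tau\to J$ uniformly on $\mathcal B$. Thus, for large $n$,
$$cI\preceq J_\tau(x)\preceq CI\qquad(x\in\mathcal B).\tag{6}$$

**Step 2: polynomial approximation.** Cover $\mathcal B$ by at most $C\delta^{-D}\le Cn^{\epsilon/2}$ cubes of side $\delta$, each meeting $\mathcal B$. Fix one cube $Q$ and a point $x_Q\in Q\cap\mathcal B$. All constants below are uniform over cubes.

Let $\mathcal P$ be the space of polynomials of degree at most $k$, with the Euclidean norm of the coefficients in powers of $x-x_Q$. The gradient and Hessian of $p\in\mathcal P$ are bounded on $Q$ by $C\|p\|$.

For $\eta'>0$, let $\mathcal A(\eta')$ be the set of $p\in\mathcal P$ for which $p-n^{-1}\sum_i\log L_{ii}$ has an $\eta'$-stable point $x\in Q$ with $v^T\nabla_\mu^2p(x)v\le\eta'$ for some unit $v\in\mathbb R^d$. This set is semialgebraic, hence Borel, and
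$$\mathcal A(\eta')^z\subset\mathcal A(\eta'+Cz).\tag{7}$$

Let $Y_i$ and $p_n$ be the degree-$k$ Taylor polynomials at $x_Q$ of $u(\cdot;X_i)$ and $F_n$. Then $\|Y_i\|\le CM(X_i)\le C\tau$. Writing $\bar p=\mathbb Ep_n$, we have
$$p_n=\bar p+n^{-1}\textstyle\sum_i(Y_i-\mathbb EY_i).$$
On $Q$, the gradient and Hessian of $F_n-p_n$ are bounded by $C\tau\delta^{k-1}=C\tau/n$. So if the event in the lemma occurs at a point of $Q$, then $p_n\in\mathcal A(\eta+C\tau/n)$.

**Step 3: normal approximation.** Let $G$ be a centred Gaussian element of $\mathcal P$ with the covariance of $Y_1$. Apply (5) with $z$ a large multiple of $\tau\log n$, and then apply (7). This gives
$$\mathbb P\big(p_n\in\mathcal A(\eta+C\tau/n)\big)\le\mathbb P\big(\bar p+n^{-1/2}G\in\mathcal A(\eta_1)\big)+C/n,\tag{8}$$
where $\eta_1=\eta+C\tau n^{-1}\log n\le C\eta\tau\log n$.

**Step 4: reduction to one parameter.** The vector $\nabla_\mu G(x_Q)$ has covariance $S=J_\tau(x_Q)$. For $j=1,\dots,d$, define
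$$W_j=S_{jj}^{-1/2}\,\partial_{\mu_j}G(x_Q),\qquad g_j=\mathbb E[W_jG]\in\mathcal P,\qquad G_j=G-W_jg_j.$$
Then $W_j$ is standard normal and independent of $G_j$. Also $\|g_j\|\le(\mathbb E\|G\|^2)^{1/2}\le C$, and
$$v^T\nabla_\mu g_j(x_Q)=S_{jj}^{-1/2}(Sv)_j.$$

By (6), there is a constant $\alpha>0$ such that, for every unit $v$, the last expression has absolute value at least $2\alpha$ for some $j$. The gradient of $g_j$ varies by at most $C\delta$ on $Q$. For large $n$, this $j$ therefore satisfies $|v^T\nabla_\mu g_j|\ge\alpha$ throughout $Q$.

Consequently $\mathcal A(\eta_1)=\bigcup_j\mathcal A_j$, where $\mathcal A_j$ consists of the polynomials having a witness $(x,v)$ with $|v^T\nabla_\mu g_j(x)|\ge\alpha$.

Condition on $G_j$, and apply Lemma 1 with $p=\bar p+n^{-1/2}G_j$, $g=g_j$ and $e=(v,0)$. The set of $t$ with $p+tg_j\in\mathcal A_j$ has measure at most $C\eta_1$. The density of $t=n^{-1/2}W_j$ is at most $\sqrt n$. Summing over $j$,
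$$\mathbb P\big(\bar p+n^{-1/2}G\in\mathcal A(\eta_1)\big)\le C\sqrt n\,\eta_1.\tag{9}$$

**Step 5: union bound.** Combine (8) and (9), sum over cubes, and add the truncation probability. The total is at most
$$Cn^{\epsilon/2}\big(\sqrt n\,\eta\,\tau\log n+n^{-1}\big)+Cn^{-1}\le Cn^{1/2+\epsilon}\eta.\qquad∎$$

### A.4 Proof of Theorem 3

We may assume $s\le\max_{\mathcal B}\operatorname{tr}\Sigma$, since otherwise the event is empty. At an $\eta$-stable point, (2) gives
$$\lambda_{\min}(H_n)\operatorname{tr}\Sigma\le\operatorname{tr}(H_n\Sigma)\le d/n+\eta\sqrt{\operatorname{tr}\Sigma}.$$
If the width is at least $s$, then $\lambda_{\min}(H_n)\le d/(ns)+\eta/\sqrt s$.

Put $\eta_0=C_0\{(ns)^{-1}+\eta s^{-1/2}\}$. Since $s$ is bounded, we can choose $C_0$ so that $\eta_0$ is at least this bound and at least $\max\{\eta,1/n\}$. Now apply Lemma 2 with $\eta_0$. ∎

### A.5 Proof of Theorem 1

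We may assume that $\epsilon<1/2$ and that $n$ is large. The set
$$\{\theta:|\theta|\le R,\ \nabla K(\theta)=0,\ \nabla^2K(\theta)\succeq0\}$$
is compact. By Assumption 3 it consists of nondegenerate local minimizers, so it is finite. Call its points $\theta_1,\dots,\theta_m$. None has norm $R$.

**Local basins.** Let $F(x)=\mathbb E_ZK(\mu+LZ)$. At $(\theta_j,0)$ its gradient vanishes, and its Hessian is the positive definite form
$$(\dot\mu,\dot L)\mapsto\dot\mu^T\nabla^2K(\theta_j)\dot\mu+\operatorname{tr}\big(\dot L^T\nabla^2K(\theta_j)\dot L\big).$$
Choose $\lambda>0$ and disjoint closed balls $U_j\subset\mathcal B_R$, of radius $\rho\le1$ and centred at $(\theta_j,0)$, on which $\nabla^2F\succeq2\lambda I$.

Since $F(\mu,0)=K(\mu)$, compactness gives $s,\omega>0$ such that
$$x\in\mathcal B_R,\quad\operatorname{tr}\Sigma<s,\quad|\nabla_\mu F(x)|\le\omega,\quad\nabla_\mu^2F(x)\succeq-\omega I\quad\Longrightarrow\quad x\in\textstyle\bigcup_jU_j.\tag{10}$$
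Decrease $\omega$ so that $\omega\le\lambda\rho^2/4$.

**The good event.** Consider the event on which:

- $n^{-1}\sum_iM_4(X_i)\le\mathbb EM_4(X_1)+1$;
- $F_n-F$ and its first two derivatives are bounded by $\omega$ on $\mathcal B_R$;
- $\Phi_n$ has no stable point in $\mathcal B_R$ of width at least $s$.

The first condition fails with probability $O(1/n)$ by Chebyshev's inequality. It gives a uniform bound on third derivatives, so the second condition reduces to Chebyshev's inequality on a fixed finite net. The third fails with probability $O(n^{-1/2+\epsilon})$ by Theorem 3. We work on this event from now on.

**Counting.** By (10), every stable point in $\mathcal B_R$ lies in some $U_j$. On the convex set $U_j\cap\mathcal O$ we have $\nabla^2\Phi_n\succeq\nabla^2F_n\succeq\lambda I$, so there is at most one stationary point there.

For existence, note that $\Phi_n\to\infty$ in $U_j$ as any $L_{ii}\downarrow0$. On $\partial U_j\cap\mathcal O$,
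$$\Phi_n\ge F_n\ge K(\theta_j)+\tfrac34\lambda\rho^2,$$
whereas $\Phi_n(\theta_j,n^{-1/2}I)\le K(\theta_j)+\frac14\lambda\rho^2+o(1)$. Thus $\Phi_n$ has an interior minimizer $(\mu_j,L_j)$ in $U_j\cap\mathcal O$. This proves part 2. The same argument for $f_n=F_n(\cdot,0)$, again using (10), proves part 1.

**Comparison with the Laplace approximation.** At $(\mu_j,L_j)$ we have $H_n\succeq\lambda I$, so (2) gives $\operatorname{tr}\Sigma\le d/(\lambda n)$. A second-order Taylor expansion, in which the linear term has mean zero, gives
$$\|\mathbb E_Z\nabla^qf_n(\mu_j+L_jZ)-\nabla^qf_n(\mu_j)\|\le C\operatorname{tr}\Sigma\le C/n,\qquad q=1,2.$$
For $q=1$ the expectation vanishes, so strong convexity yields $|\mu_j-\hat\theta_j|\le C/n$. The case $q=2$ then gives $\|H_n-\nabla^2f_n(\hat\theta_j)\|\le C/n$. Part 3 follows from (3). ∎

### A.6 Proof of Theorem 2

We first record an elementary bound. For all $R_1,c>0$ there is $R$ such that
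$$\mathbb P_Z(|\mu+LZ|\le R_1)\ge c\quad\Longrightarrow\quad(\mu,L)\in\mathcal B_R.\tag{11}$$
Indeed, projecting on a top eigenvector gives $c\le2R_1/\sqrt{2\pi\lambda_{\max}(\Sigma)}$. Chebyshev's inequality then gives $|\mu|\le R_1+\sqrt{\operatorname{tr}\Sigma/c}$.

**Part 1.** Assumption 4 and the law of large numbers imply $\theta^T\nabla K(\theta)\ge a_0$ for $|\theta|\ge R_0$. So $K$ attains its minimum, and all its critical points lie in $\{|\theta|<R_0\}$. Assumption 3 then gives $1\le m<\infty$.

With probability tending to one, the event in Assumption 4 holds and $\theta^T\nabla f_n(\theta)\ge-b_0$ on $\{|\theta|\le R_0\}$, for a constant $b_0>0$. At a stationary point $x$, writing $\theta=\mu+LZ$,
$$\frac dn=\langle x,\nabla F_n(x)\rangle=\mathbb E_Z[\theta^T\nabla f_n(\theta)]\ge a_0-(a_0+b_0)\,\mathbb P_Z(|\theta|\le R_0).$$
For $n\ge2d/a_0$, (11) places all stationary points in a fixed $\mathcal B_R$, and we may take $R>R_0$. All critical points of $f_n$ lie in $\{|\theta|<R_0\}$. Theorem 1 now proves part 1.

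**Part 2.** Fix data for which part 1 holds. We first show that the sublevel sets of $\Phi_n$ are compact in $\mathcal O$. For any event $E$ and probability measure $q$,
$$\mathrm{KL}(q\,\|\,\Pi_n)\ge q(E)\log\{1/\Pi_n(E)\}-\log2.$$
Take $E=\{|\theta|>R_1\}$ with $R_1$ large. Every Gaussian in a given sublevel set then assigns mass at least $1/2$ to $E^c$, so the set is bounded by (11). On it $F_n$ is bounded, and (1) keeps each $L_{ii}$ away from zero. This proves compactness. In particular, a global minimizer exists and the flow is defined for all positive times.

The function $F_n$ is real analytic on $\mathcal O$, because it integrates a function of at most exponential growth against a Gaussian density. A relatively compact gradient trajectory of a real analytic function converges to a single stationary point (Łojasiewicz, 1984). This holds for any smooth metric, since metrics are uniformly comparable on compact sets.

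Finally, we use Lee et al. (2019, Theorem 2). For a $C^1$ self-map of a manifold with everywhere nonsingular derivative, it states that the points whose iterates converge to a fixed point with an eigenvalue of modulus greater than one form a null set. Apply it to the time-one map of the flow. At a strict saddle, the derivative of this map is $\exp(-\mathsf G^{-1}\nabla^2\Phi_n)$, where $\mathsf G\succ0$ is the metric. This matrix has an eigenvalue greater than one. So almost every trajectory converges to a stable point, and part 1 identifies these. ∎

### A.7 Proof of Lemma 3

The function $\Phi$ is even in $\mu$, so $\nabla_\mu\Phi(0,L)=0$ for every $L$. Thus $(0,L^\star)$ is stationary. By (3), $\nabla_\mu^2\Phi\succ0$ at this point, and hence in a neighbourhood. In a smaller neighbourhood, $\Phi(\mu,L)\ge\Phi(0,L)\ge\Phi(0,L^\star)$. ∎

### A.8 Proof of Proposition 2

The model is identifiable because $p_\theta(1)/p_\theta(-1)=e^{2\theta}$. All derivatives of $\ell$ of positive order are bounded. Moreover $\partial_\mu u(x;1)-\partial_\mu u(x;-1)=-2$, which gives Assumption 2.

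The data are uniform on $\{-1,0,1\}$, so
$$K(\theta)=\log\big(1+2e^{Aa(\theta)}\cosh\theta\big)-\tfrac23Aa(\theta),\qquad0\le K(\theta)-\tfrac13Aa(\theta)-|\theta|\le\log3.$$
Let $Z$ be either standard normal or double exponential, and put $\Lambda(\sigma)=\mathbb EK(\sigma Z)$. As $\sigma\to\infty$, $\mathbb Ea(\sigma Z)\to0$. Choose $\sigma_1>1$ with $\mathbb Ea(\sigma_1Z)<\mathbb Ea(Z)$ for both laws. Next choose $A$ large, and then $\bar\sigma>\sigma_1$ large. For both laws we obtain
$$\Lambda(\sigma_1)<\min\{\Lambda(1),\Lambda(\bar\sigma)\}.\tag{12}$$
Any continuous function sufficiently close to $\Lambda$ uniformly on $[1,\bar\sigma]$ therefore has an interior minimizer there. We also have
$$f_n(\theta)-K(\theta)=-\theta\,\frac1n\sum_iX_i-Aa(\theta)\Big(\frac1n\sum_iX_i^2-\frac23\Big)+\frac{\theta^2}{2n}+\text{const}.\tag{13}$$

**Part 1.** The function $\mathbb Ef_n$ is even, and $\mathbb E\Phi_n(0,\cdot)\to\Lambda$ uniformly on $[1,\bar\sigma]$. Apply Lemma 3.

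**Part 2.** By the local limit theorem, $\sum_iX_i=0$ with probability of order $n^{-1/2}$. On this event $f_n$ is even. By Hoeffding's inequality, $n^{-1}\sum_iX_i^2$ is within any fixed distance of $2/3$ except with exponentially small probability. Now (12), (13) and Lemma 3 apply.

**Part 3.** For double exponential $Z$, the function $V(\mu,\sigma)=\mathbb EK(\mu+\sigma Z)$ is even in $\mu$ and satisfies
$$\sigma^2\partial_\mu^2V=V-K(\mu).$$
Since $0$ is the unique global minimizer of $K$, we have $\partial_\mu^2V(0,\sigma)>0$. Hence $V(\mu,\sigma)\ge\Lambda(\sigma)+c\mu^2$ on some rectangle $[-\rho,\rho]\times[1,\bar\sigma]$ with $\rho\le1$.

By (12), the minimum of $V$ over this rectangle is strictly below its minimum over the boundary. By (13), the objective converges to $V$ in probability, uniformly on the rectangle. It therefore has an interior minimizer with probability tending to one. ∎

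### A.9 Proof of Proposition 3

The first coordinate of $\gamma$ gives identifiability, and $J(x)=|\mathbb E_Z\gamma'(\mu+LZ)|^2\ge1$.

Let $W=n^{-1/2}\sum_iX_i\sim\mathcal N(0,I_2)$. On $[1,3]$ we have $|\gamma|^2=16$, so there
$$nf_n=\sqrt n\,g_n+\text{const},\qquad g_n(\theta)=-W^T\gamma(\theta)+\frac{\theta^2}{2\sqrt n}.$$
The function $-\gamma(2)^T\gamma(\theta)$ has a nondegenerate minimum at $\theta=2$. Consider the event that $W$ lies in a small fixed ball around $\gamma(2)$. Its probability is positive and does not depend on $n$. On this event, for large $n$, $g_n$ has a critical point $\hat\theta\in[3/2,5/2]$ with $g_n''(\hat\theta)\in[c,C]$, and $g_n'''$ is bounded on $[1,3]$.

Substitute $\mu=\hat\theta+n^{-1/4}y$ and $L=n^{-1/4}l$, and let $(y,l)$ range over a compact subset of $\mathbb R\times(0,\infty)$. The Gaussian mass outside $[1,3]$ is $O(e^{-c\sqrt n})$, and $|f_n(\theta)|\le C(1+\theta^2)$. Taylor expansion therefore gives, uniformly,
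$$n\Phi_n=\text{const}+\tfrac12g_n''(\hat\theta)(y^2+l^2)-\log l+o(1).$$
The leading expression is strongly convex, with minimizer $(0,g_n''(\hat\theta)^{-1/2})$. So $\Phi_n$ has a local minimizer with $(y,l)$ near this point. Its width is $n^{-1/2}l^2\ge cn^{-1/2}$. ∎

### A.10 Proof of Proposition 4

**Regularity.** If $\gamma(\theta)=\gamma(\theta')$, the coordinate $\phi$ gives $\theta'=\pm\theta$. Suppose $\theta'=-\theta\ne0$. Since $b_7$ and $b_9$ are odd, $\mathrm{He}_7$ and $\mathrm{He}_9$ then share a nonzero root. The recurrence $\mathrm{He}_9(z)=z\,\mathrm{He}_8(z)-8\,\mathrm{He}_7(z)$ makes it a root of $\mathrm{He}_8$ too. This is impossible, because consecutive Hermite polynomials have no common root. Thus the model is identifiable. Also $b_7'(0)\ne0$, and both $\gamma''$ and $(|\gamma|^2)''$ are bounded.

**Choice of constants.** Use the coordinates $(\mu,t)$ with $t=L^2$. Up to a constant, $K=|\gamma|^2/2$. Put $\Lambda(t)=\mathbb EK(\sqrt tZ)$. The function
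$$\mathbb E\phi(\sqrt tZ)^2=2+t-2\,\mathbb E\sqrt{1+tZ^2}$$
has positive first and second derivatives at $t=1$. For small $\kappa$, this remains true after adding $\kappa^2\,\mathbb E(b_7^2+b_9^2)(\sqrt tZ)$.

Next, $\mathbb Ea(\sqrt tZ)^2=3t^2(1+16t)^{-5/2}$. At $t=1$, its logarithm has first derivative $2-40/17<0$ and second derivative $-2+640/289>0$. So this function has a negative first and a positive second derivative at $t=1$. We can therefore choose $A>0$ with
$$\Lambda'(1)=0,\qquad\Lambda''(1)>0.$$

**The even part.** Let $\bar X$ be the sample mean, and put $B_k(\mu,t)=\mathbb Eb_k(\mu+\sqrt tZ)$. Then
$$\Phi_n=U_n-\kappa(\bar X_3B_7+\bar X_4B_9),$$
where $U_n$ is the objective built from the even part of $f_n$. Near $(0,1)$, the function $U_n$ and its first four derivatives differ from those of $\mathbb EK(\mu+\sqrt tZ)$ by $O_P(n^{-1/2})$.

With probability tending to one, $U_n(0,\cdot)$ thus has a local minimizer $t_n=1+O_P(n^{-1/2})$, with second derivative bounded below nearby. By (3), $\partial_\mu^2U_n(0,t_n)=1/(nt_n)$. Since $U_n$ is even in $\mu$, for small $\mu$ and $r$,
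$$\begin{aligned}U_n(\mu,t_n+r)-U_n(0,t_n)&\ge cr^2+\frac{\mu^2}2\Big(\frac1{nt_n}-C|r|\Big)-C\mu^4\\&\ge\frac c2r^2+\frac{\mu^2}{4n}-C'\mu^4.\end{aligned}$$
Choose $\rho>0$ with $C'\rho^2\le1/8$. On the boundary of the rectangle $\{|\mu|\le\rho n^{-1/2},\ |r|\le n^{-1}\}$, this difference is at least $c'n^{-2}$.

**The odd part.** A change of variables and Hermite orthogonality give $\mathbb E[b_k(Z)q(Z)]=0$ for every polynomial $q$ of degree below $k$. Since $\partial_tB_k=\frac12\partial_\mu^2B_k$, for $k\in\{7,9\}$ we have
$$\partial_\mu^i\partial_t^jB_k(0,1)=2^{-j}\,\mathbb E[b_k(Z)\mathrm{He}_{i+2j}(Z)]=0\qquad(i+j\le3).$$
The rectangle lies within $O_P(n^{-1/2})$ of $(0,1)$, so $B_k=O_P(n^{-2})$ uniformly on it. Hence $\Phi_n-U_n=O_P(n^{-5/2})$ there.

With probability tending to one, $\Phi_n$ is therefore smaller at the centre of the rectangle than anywhere on its boundary, and it has an interior local minimizer. ∎

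## References

Diao, M. Z., Balasubramanian, K., Chewi, S., Salim, A. (2023). Forward-backward Gaussian variational inference via JKO in the Bures–Wasserstein space. *ICML*.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

van den Dries, L., Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Mathematical Journal* 84.

Giordano, R., Broderick, T., Jordan, M. I. (2018). Covariances, robustness, and variational Bayes. *Journal of Machine Learning Research* 19.

Katsevich, A., Rigollet, P. (2024). On the approximation accuracy of Gaussian variational inference. *Annals of Statistics* 52.

Lambert, M., Chewi, S., Bach, F., Bonnabel, S., Rigollet, P. (2022). Variational inference via Wasserstein gradient flows. *NeurIPS*.

Lee, J. D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M. I., Recht, B. (2019). First-order methods almost always avoid strict saddle points. *Mathematical Programming* 176.

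Li, S., Tang, G., Wakin, M. B. (2019). The landscape of non-convex empirical risk with degenerate population risk. *NeurIPS*.

Łojasiewicz, S. (1984). Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria 1982–1983*, Università di Bologna.

Margossian, C. C., Saul, L. K. (2025). Variational inference in location-scale families: exact recovery of the mean and correlation matrix. *AISTATS*.

Mei, S., Bai, Y., Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. *Annals of Statistics* 46.

Opper, M., Archambeau, C. (2009). The variational Gaussian approximation revisited. *Neural Computation* 21.

Soletskyi, R., Gabrié, M., Loureiro, B. (2024). A theoretical perspective on mode collapse in variational inference. arXiv:2410.13300.

Wang, Y., Blei, D. M. (2019). Frequentist consistency of variational Bayes. *Journal of the American Statistical Association* 114.

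Xu, Z., Campbell, T. (2021). The computational asymptotics of Gaussian variational inference and the Laplace approximation. arXiv:2104.05886.

Yomdin, Y. (1983). The geometry of critical and near-critical values of differentiable mappings. *Mathematische Annalen* 264.

Zaitsev, A. Yu. (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probability Theory and Related Fields* 74.
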